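# The price of a reference sample: finite-sample inference on joint associations under arbitrary linkage disequilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is lost when joint regression coefficients are inferred from the marginal associations of a study of size $n_o$ and a reference panel of size $n_r$ from the same population. We assume that the $p$ covariates are bounded, that the phenotype is sub-exponential with a known scale, and that the coefficient vector lies in a known symmetric convex set. Nothing is assumed about the dependence between covariates, and $p$ may far exceed both sample sizes.

For any linear contrast we construct a confidence interval that is valid in finite samples. We compare its expected length with the minimax length of an oracle who has the original data and knows the covariate distribution. If the absolute coefficients sum to at most $B\le1$ and $n_r\ge\max\{64,\log(p/\alpha)\}$, the best possible worst-case ratio of the two lengths, at confidence level $1-\alpha\ge0.95$, is of order
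$$1+B\sqrt{\frac{n_o\log(p/\alpha)}{n_r\log(1/\alpha)}}.$$
It is attained by one pass through the panel. For general symmetric convex sets we determine the ratio up to a power of $\log n_r$.

## 1 Introduction

Let $y$ be a phenotype and $X\in\mathbb R^p$ a vector of covariates. The joint associations are the coefficients $\beta$ of the least squares regression
$$y=X'\beta+\epsilon,\qquad \mathbb E(X\epsilon)=0.\tag{1}$$
They solve $\Sigma\beta=\mathbb E(Xy)$, where $\Sigma=\mathbb E(XX')$. A study $(X_o,y_o)$ of $n_o$ individuals estimates both sides of this equation. Often it publishes only the marginal associations, $\hat\rho=X_o'y_o/n_o$. Then $\Sigma$ has to be learned from the covariates of $n_r$ other individuals, the reference panel.

This is the usual situation in fine-mapping after a genome-wide association study. The covariates are single-nucleotide polymorphisms (SNPs), and $\Sigma$ describes their linkage disequilibrium (LD). A region may hold thousands of SNPs while the panel holds a few hundred individuals. Some SNPs are rare and others are almost perfectly correlated, so $\Sigma$ is close to singular.

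Yang et al. (2012) plugged the panel estimate of $\Sigma$ into least squares, and Benner et al. (2017) showed that the panel must grow with the study. Frostig and Heller (2022) derived the limiting distribution of the plug-in estimator for fixed $p$ and nonsingular LD. They used it to correct for the panel, with and without selection of the region.

Li, Cai and Li (2022) allow $p\gg n_r$. Their intervals are asymptotically valid for well-conditioned Gaussian covariates, if $\beta$ and the relevant column of $\Sigma^{-1}$ each have $o(\sqrt{n_r}/\log p)$ nonzero entries. (They suggest that a second panel could remove the condition on $\Sigma^{-1}$.) Without sparsity, Chang and Kuchibhotla (2026) obtain normal limits for bilinear forms in $\Sigma^{-1}$ when $p\log^2n_r=o(n_r)$. These results do not cover a large region with nearly singular LD.

With the original data such regions are well understood. If $\beta$ lies in a convex set, the optimal interval length is given by a modulus of continuity, for every design matrix (Donoho, 1994; Armstrong, Kolesár and Kwon, 2020). But the optimal procedure uses $X_o'X_o$ both to choose its weights and to bound its bias.

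Our goal is to find when marginal associations and a panel can match this benchmark for every LD structure. We show that the panel costs at most an addition to the noise level inside the modulus. The addition depends on the set of possible coefficients, and not on the LD. In the worst case over LD it is sharp up to constants for an $\ell_1$ ball, and up to logarithms for any symmetric convex set.

Our estimator is linear in $\hat\rho$, with weights built sequentially along the panel. Using predictable weights to obtain martingale noise comes from online debiasing (Deshpande et al., 2018, 2019). For the $\ell_1$ ball the weights are a form of regularized dual averaging with a $p$-norm link (Gentile, 2003; Xiao, 2010). For general sets we repeatedly correct a penalized solution on fresh batches. This is a nonlinear counterpart of the series expansions of Robins et al. (2008), Kong and Valiant (2018), and Chang and Kuchibhotla (2026). The lower bounds adapt constructions of Cai and Guo (2017) and Wu and Yang (2019), arranged so that $\hat\rho$ has exactly the same distribution under all hypotheses.

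Section 2 defines the model and the price of the panel. Section 3 gives the main results and the method, §4 treats selection, and §5 discusses limitations. Proofs are in the supplementary material (SM).

## 2 Set-up and goal

The covariates take values in a known compact set $\mathcal X\subset\mathbb R^p$ that contains $0$. The coefficients lie in a known compact, convex, symmetric set $K$ with nonempty interior. Let $\|\cdot\|_K$ be the norm with unit ball $K$, and write
$$h_K(u)=\max_{v\in K}u'v,\qquad \|v\|_\Sigma^2=v'\Sigma v,\qquad b=\max_{x\in\mathcal X}h_K(x).$$
Thus $b$ bounds the genetic value $|X'\beta|$. We assume $0<b\le1$.

A distribution $Q$ of $(X,y)$ and a vector $\beta$ form an *admissible pair* if
$$X\in\mathcal X,\qquad \beta\in K,\qquad \Sigma\beta=\mathbb E(Xy),\qquad \mathbb E(|y|^k\mid X)\le k!/2\quad(k=2,3,\dots).\tag{2}$$
The last condition fixes the scale of the phenotype. It holds if $|y|\le1$, and in the Gaussian linear model with $\sigma^2+b^2\le1$. The regression need not be linear or homoscedastic, and $\Sigma$ may be singular. We do not standardize the columns; an intercept can be included as a constant covariate.

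The study is an i.i.d. sample from $Q$. The panel $X_1,\dots,X_{n_r}$ is an independent i.i.d. sample from $P$, the distribution of $X$. The analyst sees $\hat\rho$ and the panel. The target is $\theta=\xi'\beta$ for a given $\xi\ne0$. An interval $I$, possibly randomized, is *valid* if it covers $\theta$ with probability at least $1-\alpha$ for every admissible pair.

Throughout, $n_r\ge64$ and $0<\alpha\le0.05$. The symbols $c$, $C$ and $\asymp$ refer to universal positive constants, and
$$a=\log(6/\alpha),\qquad t_o=\sqrt{a/n_o}.$$

The difficulty of a contrast under a given LD is measured by the modulus
$$\omega_P(t)=\max\{\xi'v:\ v\in K,\ \|v\|_\Sigma\le t\},\qquad t>0.\tag{3}$$
It is positive and nondecreasing, and it equals $h_K(\xi)$ for $t\ge b$. Shrinking a maximizer shows that $\omega_P(t)/t$ is nonincreasing.

For invertible $\Sigma$ we have $\omega_P(t)\le t(\xi'\Sigma^{-1}\xi)^{1/2}$, the usual standard error. The modulus also remains informative under tight LD. Suppose that $K$ is the $\ell_1$ ball of radius $B$, and that two centered, unit-variance SNPs have correlation $r\ge0$ and are uncorrelated with the rest. The modulus is then of order $\min\{B,t/\sqrt{1-r}\}$ for either coefficient, and of order $\min\{B,t\}$ for their sum.

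Our benchmark is an *oracle* who sees $(X_o,y_o)$, knows $P$, and needs validity only for admissible pairs with this $P$. The following is a version of the results of Donoho (1994) and Low (1997).

**Proposition 2.1.** *For every $P$ and $\xi$, the smallest worst-case expected length available to the oracle is between $\omega_P(t_o)/8$ and $7\omega_P(t_o)$.*

The proof is in SM §S1. Accordingly, we define the *price of the reference panel* as
$$\Lambda=\sup_{\xi\ne0}\ \inf_{I\text{ valid}}\ \sup_{(Q,\beta)\text{ admissible}}\ \frac{\mathbb E|I|}{\omega_P(t_o)},\tag{4}$$
where $I$ uses only $\hat\rho$ and the panel. A bounded price means that, for each contrast, a single procedure is within a constant of the oracle under every LD structure. Our goal is to determine $\Lambda$.

## 3 Inferring the joint effects without selection

We begin with a bound on the total effect in the region, the natural case for fine-mapping.

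**Theorem 3.1.** *Let $p\ge2$, $\{-1,0,1\}^p\subseteq\mathcal X\subseteq[-1,1]^p$ and $K=\{v:\|v\|_1\le B\}$, with $0<B\le1$.*

*(a) For every $\xi$ there is a valid interval, computed in $O(n_rp)$ operations, such that for every admissible pair*
$$\mathbb E|I|\le C\,\omega_P\Big(t_o+B\sqrt{\log(p/\alpha)/n_r}\Big).$$

*(b) If $n_r\ge\log(p/\alpha)$, then*
$$\Lambda\asymp1+B\sqrt{\frac{n_o\log(p/\alpha)}{n_r\log(1/\alpha)}}.\tag{5}$$
*The lower bound holds for the target $\beta_1$, even if validity is required only when $\mathbb E(y\mid X)=X'\beta$ and $\beta$ has at most two nonzero entries.*

*(c) If $n_r^3\le p\le e^{n_r}$, there is an admissible pair with $P$ uniform on $\{-1,1\}^p$ under which every valid interval for $\beta_1$ has $\mathbb E|I|\ge cB\sqrt{\log p/n_r}$, whatever $n_o$ is.*

The proof is in SM §S3 and §S5. The theorem has three implications.

First, at a fixed confidence level and in the range of (b), a panel of order $n_oB^2\log p$ is necessary and sufficient to match the oracle under every LD. The eigenvalues of $\Sigma$ and the sparsity of its inverse play no role.

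Second, for fixed $p$ the price is of order $1+B\sqrt{n_o/n_r}$. This is a finite-sample form of the variance inflation found by Frostig and Heller (2022). For growing $p$ an additional logarithm is unavoidable.

Third, by (c), the logarithm is not caused only by rare SNPs or tight LD. It appears for independent common SNPs if there are enough of them.

We turn to general $\mathcal X$ and $K$. Let $\gamma_k$ be the largest $\gamma\ge0$ for which some $x_1,\dots,x_k\in\mathcal X$ satisfy
$$\{(x_1'v,\dots,x_k'v):v\in K\}\supseteq[-\gamma,\gamma]^k.\tag{6}$$
In words, there are $k$ genotypes whose genetic values can be set freely within $\pm\gamma$. Note that $\gamma_1=b$. Define
$$\Gamma=\max_{1\le k\le n_r}\gamma_k\sqrt{k/n_r}.$$
Up to logarithms, $\Gamma$ is the worst-case Rademacher complexity of the scores $x\mapsto x'v$, $v\in K$ (see Srebro, Sridharan and Tewari, 2010).

**Theorem 3.2.** *Let $\mathcal X$ and $K$ be any sets as in §2.*

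*(a) For every $\xi$ there is a valid interval, computed from $O(\log n_r)$ convex programs, such that for every admissible pair*
$$\mathbb E|I|\le C\,\omega_P\Big(t_o+b\sqrt{a/n_r}+\Gamma\log^{5/2}n_r\Big).$$

*(b) If $n_r\ge\log(1/\alpha)$, then*
$$c\Big(1+b\sqrt{\frac{n_o}{n_r}}+\frac{\Gamma}{t_o\log n_r}\Big)\le\Lambda\le C\Big(1+b\sqrt{\frac{n_o}{n_r}}+\frac{\Gamma\log^{5/2}n_r}{t_o}\Big).$$
*The lower bound holds even if validity is required only when $\mathbb E(y\mid X)=X'\beta$.*

The proof is in SM §S4 and §S5. Up to logarithms, the panel can replace the original data under every LD exactly when $\Gamma$ is below the noise level of the study.

**Remark 1.** The number of SNPs can matter much more than in (5). Suppose that each individual carries at most $s\le p$ rare variants, coded $0/1$, and that $K=[-b/s,b/s]^p$. Disjoint sets of variants give $\gamma_k=b$ for $k\le p/s$. Conversely, for random signs $\sigma_i$,
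$$k\gamma_k\le\mathbb E\,h_K\Big(\sum_i\sigma_ix_i\Big)\le b\sqrt{pk/s}.$$
Hence $\Gamma\asymp b\min\{1,\sqrt{p/(sn_r)}\}$.

### 3.1 Intervals from sequential weights

Take $n$ panel individuals. Vectors $w_1,\dots,w_n$ are *sequential weights* if each $w_i$ depends only on $X_1,\dots,X_{i-1}$. Put
$$\bar w=\frac1n\sum_iw_i,\qquad\hat\theta=\bar w'\hat\rho,\qquad d=\xi-\frac1n\sum_iX_iX_i'w_i.$$
Then
$$\hat\theta-\theta=\bar w'(\hat\rho-\Sigma\beta)-\frac1n\sum_iw_i'(X_iX_i'-\Sigma)\beta-d'\beta.\tag{7}$$
The first term is the noise of the study. The second is the noise of the panel, and is a martingale. The third is at most $h_K(d)$ in absolute value, and $d$ is observed. The two noise terms are controlled by the observed quantity
$$S=t\hat V^{1/2}+t^2\max_i\|w_i\|_K,\qquad\hat V=\frac1n\sum_i(X_i'w_i)^2,$$
where $t>0$ is a tuning constant. Let $H=\min\{h_K(d)+S,\ h_K(\xi)\}$.

To form the interval, apply the same weight rule to two disjoint parts of the panel, each of size $n=\lfloor n_r/2\rfloor$. From the first part keep only the value of $H$, denoted $H_0$. From the second compute $\hat\theta$, $d$ and $S$. With $j$ the smallest positive integer such that $S\le2^{j-1}H_0$, report
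$$I=\big[\hat\theta\pm\{h_K(d)+3j2^jH_0\}\big]\cap[-h_K(\xi),h_K(\xi)].\tag{8}$$

**Proposition 3.3.** *If $t^2\ge a(1/n_o+b^2/n)$, then (8) is valid for any sequential weights. If, under $P$,*
$$\mathbb P\{H>z\,\omega_P(t)\}\le A/z^2\quad\text{for all }z>0,\tag{9}$$
*then $\mathbb E|I|\le C_A\,\omega_P(t)$, where $C_A$ depends only on $A$.*

The proof is in SM §S2. It remains to find weights that satisfy (9) for a small $t$.

### 3.2 Weights for the $\ell_1$ ball

For $q\ge2$ let $\psi(u)$ have entries $\operatorname{sign}(u_j)|u_j|^{q-1}/\|u\|_q^{q-2}$, with $\psi(0)=0$.

**Algorithm 1.** *Input:* $\xi$, $X_1,\dots,X_n$, $\lambda>0$ and $0<\delta\le1/2$.

1. Set $q=2+(\log p)/\delta$, $\eta_i=\lambda/(i+\delta n)$ and $s_0=0$.
2. For $i=1,\dots,n$, set
$$u_i=s_{i-1}+\xi,\qquad w_i=\eta_i\psi(u_i),\qquad s_i=u_i-X_i(X_i'w_i).$$

Each weight is directed at the coordinates where the accumulated discrepancy is largest, and at the end $s_n=nd$. For Theorem 3.1(a) we use
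$$\delta=\tfrac12,\qquad t^2=\frac a{n_o}+\frac{B^2\{a+22\log(ep)\}}n,\qquad\lambda=\frac{B^2}{t^2}.\tag{10}$$

For point estimation the same algorithm has leading constant one.

**Theorem 3.4.** *In the setting of Theorem 3.1, suppose that $\delta=\{e\,n_oB^2\log(ep)/n_r\}^{1/3}\le1/2$. Run Algorithm 1 on the whole panel with this $\delta$ and $\lambda=n_oB^2$. For every admissible pair,*
$$\mathbb E(\hat\theta-\theta)^2\le e^{5\delta}\inf_w\Big\{\frac{w'\Sigma w}{n_o}+B^2\|\xi-\Sigma w\|_\infty^2\Big\}.$$

The proof is in SM §S3. The infimum is the minimax risk of linear estimators in the full-data Gaussian model with $X_o'X_o/n_o=\Sigma$ and unit noise variance. It is at most $1.25$ times the minimax risk of all estimators in that model (Donoho, 1994).

### 3.3 Weights for a general set $K$

Let $L=\lceil\log_2n\rceil$. Divide the $n$ individuals into consecutive batches $0,1,\dots,L$. For $l\ge1$, batch $l$ has size $m_l=\lfloor n(2^{-l}+1/L)/4\rfloor$, and batch $0$ has the rest. Let $\hat\Sigma_l$ be the average of $X_iX_i'$ over batch $l$.

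**Algorithm 2.** *Input:* $\xi$, $X_1,\dots,X_n$ and $t$.

1. Set $\xi_1=\xi$.
2. For $l=1,\dots,L$, set
$$v_l=\arg\min_v\{v'\hat\Sigma_0v+t^2\|v\|_K^2-2\xi_l'v\},\qquad\xi_{l+1}=(\hat\Sigma_0-\hat\Sigma_l)v_l.$$
Break ties by the smallest Euclidean norm.
3. Set $w_i=0$ in batch $0$, and $w_i=(n/m_l)v_l$ in batch $l\ge1$.

The weights are sequential, since $v_l$ depends only on batches $0,\dots,l-1$. Each fresh batch measures the error caused by using $\hat\Sigma_0$, and this error becomes the next contrast. The errors shrink geometrically on the event
$$\mathcal E=\Big\{|v'(\hat\Sigma_l-\Sigma)v|\le\tfrac19\big(\|v\|_\Sigma^2+t^2\|v\|_K^2\big)\ \text{ for all }v\text{ and }0\le l\le L\Big\}.\tag{11}$$
So each batch only needs to estimate the second moments of the scores to within a constant factor, above the level $t^2$. For Theorem 3.2(a) we use
$$t^2=a/n_o+ab^2/n+C_0^2\,\Gamma^2\log^5n_r,\tag{12}$$
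with $C_0$ a large universal constant.

**Remark 2.** The last term of (12) guards the length against the worst LD. Any $t$ allowed by Proposition 3.3 gives a valid interval. Its expected length is at most $C\omega_P(t)$ under every $P$ for which $\mathbb P(\mathcal E^c)\le1/n$.

## 4 Inferring the joint effects following selection

Regions and SNPs are usually chosen after looking at $\hat\rho$. Frostig and Heller (2022) condition on an aggregate test, following Heller, Meir and Chatterjee (2019). Since our intervals are valid at arbitrarily small $\alpha$, selection can be handled by lowering the level.

**Corollary 4.1.** *In the setting of Theorem 3.1, fix $J\ge p$ contrasts and $0<\pi_0\le1$. Compute each interval with $\alpha'=\alpha\pi_0/J$ in place of $\alpha$. Conditionally on any event of probability at least $\pi_0$, all $J$ intervals cover with probability at least $1-\alpha$. The unconditional expected length of each is at most*
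$$C\,\omega_P\Big(\sqrt{\log(1/\alpha')\,(1/n_o+B^2/n_r)}\Big),$$
*where $\omega_P$ is the modulus of its contrast.*

*Proof.* Some interval fails with probability at most $\alpha\pi_0$. For the length, use Theorem 3.1(a) and $\log(p/\alpha')\le2\log(1/\alpha')$. ∎

The event may depend on both $\hat\rho$ and the panel. Taking $\pi_0=1$ gives simultaneous coverage, and hence family-wise error control after any selection. Once the oracle makes the same multiplicity adjustment, a panel of order $n_oB^2$ suffices to match it, however large $p$ is. We make no claim of optimality among conditional procedures.

## 5 Discussion

For bounded covariates and a known symmetric convex set of coefficients, the panel size needed to match the original data is governed by the complexity of that set. For general $K$ our bounds on the price differ by a factor of at most $C\log^{7/2}n_r$. The price is a worst case over LD, and a particular population may need a smaller panel.

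The oracle is judged by its least favorable phenotype, whose noise is of the order of the phenotype scale. This suits regions that explain a small part of the trait. For a nearly noiseless trait the original data can do much better. The constants in (8) were chosen for simple proofs, and we have not evaluated the method numerically. The set $K$ must be specified, so it is sensible to report results for several choices.

The lower bounds concern an analyst who has only $\hat\rho$ and the panel. In those of Theorem 3.1, the population distribution of every pair $(X_j,y)$ is the same under the hypotheses used for the panel term. Known allele frequencies therefore do not remove that term. For other sets, such as that of Remark 1, they may help. Logistic coefficients, and panels from a different population, are outside our results.

---

# Supplementary material

We write $\omega=\omega_P(t)$ when $t$ is clear, $\mathbb E_{i-1}$ for expectation given $X_1,\dots,X_{i-1}$, and
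$$V=\frac1n\sum_i\|w_i\|_\Sigma^2,\qquad N(v)^2=\|v\|_\Sigma^2+t^2\|v\|_K^2.$$
Convexity gives $\|\bar w\|_\Sigma^2\le V$. For $v\ne0$ the vector $tv/N(v)$ is feasible in (3), so
$$\xi'v\le N(v)\,\omega/t.\tag{S1}$$

## S1 Proof of Proposition 2.1

We first record two standard inequalities and two lemmas.

*Bernstein's inequality* (Boucheron et al., 2013, Theorem 2.10). Let $Z_1,\dots,Z_m$ be i.i.d. with $\mathbb E|Z_1|^k\le k!\,WM^{k-2}/2$ for all integers $k\ge2$. With probability at least $1-2e^{-z}$, their average is within $\sqrt{2Wz/m}+Mz/m$ of its mean.

*Freedman's inequality* (Freedman, 1975). For martingale differences with $|D_i|\le R$,
$$\mathbb P\Big(\Big|\sum_iD_i\Big|>\sqrt{2Wz}+\tfrac23Rz,\ \ \sum_i\mathbb E_{i-1}D_i^2\le W\Big)\le2e^{-z}.$$

**Lemma 1.** *Let $\mathbb P_0$ be the distribution of the data under a pair with target $\theta_0$. Let $\mathbb P_1$ be a mixture over pairs with target $\theta_1$. Suppose that $I$ is valid for all these pairs. If $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$ or $\int d\mathbb P_0^2/d\mathbb P_1\le\alpha^{-1/2}$, then the expected length of $I$ under $\mathbb P_0$ is at least $0.4\,|\theta_1-\theta_0|$.*

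*Proof.* In the first case $\mathbb P_0(\theta_1\notin I)\le\alpha+1/2$. In the second it is at most $\alpha^{1/4}$, by Cauchy–Schwarz. Both bounds are at most $0.55$. So $I$ contains both targets with $\mathbb P_0$-probability at least $0.4$. ∎

**Lemma 2.** *Let $A$ be positive semidefinite, and let $v$ minimize $v'Av+t^2\|v\|_K^2-2u'v$. Then*
$$u'v=v'Av+t^2\|v\|_K^2,\qquad h_K(u-Av)\le t^2\|v\|_K.$$

*Proof.* For the equality, differentiate along $(1+\varepsilon)v$ at $\varepsilon=0$. For the inequality, compare $v$ with $v+\varepsilon g$ for $g\in K$, use $\|v+\varepsilon g\|_K\le\|v\|_K+\varepsilon$, and let $\varepsilon\downarrow0$. ∎

Let $w^*$ be a minimizer for $A=\Sigma$ and $u=\xi$. Lemma 2 and (S1) give $N(w^*)\le\omega/t$, and therefore
$$t^2\|w^*\|_\Sigma^2+h_K(\xi-\Sigma w^*)^2\le t^2N(w^*)^2\le\omega^2.\tag{S2}$$

Now take $t=t_o$. By (S2), the bias of $w^{*\prime}\hat\rho$ is at most $\omega$. Apply Bernstein's inequality with $W=\|w^*\|_\Sigma^2$, $M=\|w^*\|_K$ and $z=a$. It bounds the noise by $(\sqrt2+1)\omega$ with probability at least $1-\alpha$. Hence $w^{*\prime}\hat\rho\pm3.5\,\omega$ is valid for the oracle.

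For the lower bound, let $v$ attain $\omega$. Let $y\in\{-1,1\}$ have conditional mean $0$ under $\mathbb P_0$, and $X'v/3$ under $\mathbb P_1$. Since $|X'v|\le1$,
$$\int\frac{d\mathbb P_0^2}{d\mathbb P_1}=\Big\{\mathbb E\frac1{1-(X'v)^2/9}\Big\}^{n_o}\le(1+t_o^2/8)^{n_o}\le e^{a/8}\le\alpha^{-1/2}.$$
Lemma 1 gives expected length at least $0.4\,\omega/3\ge\omega/8$. ∎

## S2 Proof of Proposition 3.3

**Validity.** We claim that for fixed $\ell>0$ and $j\ge1$,
$$\mathbb P\{S\le\ell,\ |\hat\theta-\theta|>h_K(d)+6j\ell\}\le5e^{-aj}.\tag{S3}$$
Replace $w_i$ by $0$ whenever $\|w_i\|_K>\ell/t^2$. The weights remain sequential, and nothing changes on the event $S\le\ell$. We may thus assume that $|x'w_i|\le M=b\ell/t^2$ for all $x\in\mathcal X$. Put $z=aj$ and $W=4j\ell^2/t^2$.

First we bound $V$. Let $U_i=(X_i'w_i)^2/M^2\in[0,1]$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb E\exp\sum_i\big(\tfrac12\mathbb E_{i-1}U_i-U_i\big)\le1.$$
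By Markov's inequality, outside an event of probability $e^{-z}$,
$$V\le2\hat V+2M^2z/n\le2\hat V+2j\ell^2/t^2.$$
When $S\le\ell$, the right side is at most $W$.

Next, the martingale differences $w_i'(X_iX_i'-\Sigma)\beta$ are bounded by $2Mb$, and their conditional variances sum to at most $nb^2V$. We apply Freedman's inequality to them. Conditionally on the panel, we apply Bernstein's inequality to the study variables $(X'\bar w)y$. On $\{V\le W\}$, outside events of total probability $4e^{-z}$, the two noise terms of (7) together have absolute value at most
$$\sqrt{2Wz}\Big(\frac b{\sqrt n}+\frac1{\sqrt{n_o}}\Big)+Mz\Big(\frac{4b}{3n}+\frac1{n_o}\Big)\le4j\ell+\frac43j\ell.$$
Here we used $b\le1$ and the condition on $t$. This proves (S3).

Note that $H_0>0$, because $S=0$ forces $d=\xi$. Condition on the first part of the panel, and apply (S3) with $\ell=2^{j-1}H_0$ for every $j\ge1$. The total failure probability is at most $5/(e^a-1)\le\alpha$. Since $|\theta|\le h_K(\xi)$, the interval (8) is valid.

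**Length.** Let $v$ attain $\omega$, and put $R^2=n^{-1}\sum_i(X_i'v)^2/t^2$, so that $\mathbb ER^2\le1$. By Cauchy–Schwarz,
$$\omega=d'v+\frac1n\sum_i(X_i'w_i)(X_i'v)\le\{h_K(d)+S\}\max(1,R).$$
Also $\omega\le h_K(\xi)$. Applying both facts to the first part gives $\mathbb E(\omega/H_0)^2\le2$.

Let $H$ refer to the second part. If $H=h_K(\xi)$, then $|I|\le2H$. Otherwise $h_K(d)+S=H$, and either $j=1$ or $2^j<4H/H_0$. Since $j\le2\cdot2^{j/2}$, in all cases
$$|I|\le C\big(H+H_0+H^{3/2}H_0^{-1/2}\big).$$
The variables $H$ and $H_0$ are i.i.d., and (9) gives $\mathbb EH^{3/2}\le C_A\omega^{3/2}$. Taking expectations completes the proof. ∎

## S3 Proofs of Theorem 3.1(a) and Theorem 3.4

Here $b=B$ and $h_K(u)=B\|u\|_\infty$. Let $1/q+1/q^*=1$. Then $\psi(u)'u=\|u\|_q^2$ and $\|\psi(u)\|_{q^*}=\|u\|_q$. We use the smoothness inequality (Dümbgen et al., 2010)
$$\|u+v\|_q^2\le\|u\|_q^2+2\psi(u)'v+(q-1)\|v\|_q^2.\tag{S4}$$
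The choice of $q$ gives $\|X_i\|_q^2\le p^{2/q}\le e^{2\delta}\le e$. Define
$$\kappa=(q-1)p^{2/q}\le\frac{e\log(ep)}\delta,\qquad G=\inf_v\{\|v\|_\Sigma^2+\lambda\|\xi-\Sigma v\|_q^2\}.$$

**Lemma 3.** *If $\lambda\kappa\le\delta^2n$, then in Algorithm 1 the process $Y_i=\eta_i\|s_i\|_q^2+(n-i)G$, $0\le i\le n$, is a supermartingale, and*
$$\mathbb EV+\lambda\,\mathbb E\|d\|_q^2\le G/(1-\delta).$$

*Proof.* The definition of $w_i$ and Hölder's inequality give, respectively,
$$\eta_i\|u_i\|_q^2=2w_i'u_i-\frac{\|w_i\|_{q^*}^2}{\eta_i},\qquad\eta_{i-1}\|s_{i-1}\|_q^2\ge2w_i's_{i-1}-\frac{\|w_i\|_{q^*}^2}{\eta_{i-1}}.$$
Subtract, using $u_i-s_{i-1}=\xi$ and $1/\eta_i-1/\eta_{i-1}=1/\lambda$:
$$\eta_i\|u_i\|_q^2-\eta_{i-1}\|s_{i-1}\|_q^2\le2\xi'w_i-\|w_i\|_{q^*}^2/\lambda\le G+\|w_i\|_\Sigma^2.$$
The last step holds because, for any $v$,
$$2\xi'w_i=2v'\Sigma w_i+2(\xi-\Sigma v)'w_i\le\|v\|_\Sigma^2+\|w_i\|_\Sigma^2+\lambda\|\xi-\Sigma v\|_q^2+\|w_i\|_{q^*}^2/\lambda.$$

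The assumption implies $\eta_i\kappa\le\delta$. So by (S4),
$$\eta_i\|s_i\|_q^2\le\eta_i\|u_i\|_q^2-(2-\delta)(X_i'w_i)^2.$$
Since $\mathbb E_{i-1}(X_i'w_i)^2=\|w_i\|_\Sigma^2$, the two bounds combine to
$$\mathbb E_{i-1}\big(\eta_i\|s_i\|_q^2\big)+(1-\delta)\|w_i\|_\Sigma^2\le\eta_{i-1}\|s_{i-1}\|_q^2+G.$$
This proves the first claim. For the second, take expectations, sum over $i$, and use
$$\eta_n\|s_n\|_q^2=\frac{n\lambda\|d\|_q^2}{1+\delta}\ge(1-\delta)\,n\lambda\|d\|_q^2.\qquad∎$$

**Proof of Theorem 3.1(a).** Under (10), $\lambda\kappa\le2en/22\le n/4$, so Lemma 3 applies. By (S2), $t^2G\le e\omega^2$. Since $\mathbb E\hat V=\mathbb EV$,
$$\mathbb E\{h_K(d)^2+t^2\hat V\}\le2e\,\omega^2.\tag{S5}$$

To control the largest weight, note that $\|u_i-s_i\|_q\le\kappa\eta_i\|u_i\|_q\le\|u_i\|_q/2$. Hence $\|u_i\|_q\le2\|s_i\|_q$, and
$$\|w_i\|_1^2\le e\,\eta_i^2\|u_i\|_q^2\le4e\,\eta_iY_i\le8e\lambda Y_i/n.$$
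Equivalently, $t^4\|w_i\|_K^2\le8e\,t^2Y_i/n$. The supermartingale is nonnegative and $Y_0=nG$. Its maximal inequality gives
$$\mathbb P\big(t^2\max_i\|w_i\|_K>z\omega\big)\le8e^2/z^2.$$
Together with (S5), this proves (9) with a universal $A$. Proposition 3.3 yields $\mathbb E|I|\le C\omega_P(t)$. Finally, $t\le C\{t_o+B\sqrt{\log(p/\alpha)/n_r}\}$, and $\omega_P(t)/t$ is nonincreasing. Each step of the algorithm takes $O(p)$ operations. ∎

**Proof of Theorem 3.4.** Here $n=n_r$. The definition of $\delta$ gives $\lambda\kappa\le\delta^2n$ and $B^2/n\le\delta^3/n_o$.

Given the panel, the first term of (7) has mean zero and variance at most $V/n_o$. The second term has second moment at most $B^2\mathbb EV/n$. The third is at most $B\|d\|_q$ in absolute value. Using $(1+1/\delta)\delta^3\le\delta$ and then Lemma 3,
$$\mathbb E(\hat\theta-\theta)^2\le\frac{\mathbb EV}{n_o}+\Big(1+\frac1\delta\Big)\frac{B^2\mathbb EV}n+(1+\delta)B^2\mathbb E\|d\|_q^2\le\frac{1+\delta}{1-\delta}\,\frac G{n_o}.$$
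The result follows from $\|u\|_q^2\le e^{2\delta}\|u\|_\infty^2$ and $(1+\delta)/(1-\delta)\le e^{3\delta}$. ∎

## S4 Proof of Theorem 3.2(a)

Since $n\ge32$, we have $n\ge4L$. So $m_l\ge n(2^{-l}+1/L)/8$ for $l\ge1$. Batch $0$ has at least $n/2$ individuals.

**Lemma 4.** *If $t\ge b/\sqrt n$, then Algorithm 2 has $H\le37\omega$ on the event $\mathcal E$ of (11).*

**Lemma 5.** *If $C_0$ in (12) is large enough, then $\mathbb P(\mathcal E^c)\le1/n$ for every $P$.*

Since $t\ge b/\sqrt n$, we always have $H\le h_K(\xi)=\omega_P(b)\le\sqrt n\,\omega$. The two lemmas therefore give (9) with $A=37^2$, and Proposition 3.3 proves the theorem. The same argument, using only Lemma 4, proves Remark 2.

### S4.1 Proof of Lemma 4

Work on $\mathcal E$. The function $N$ is a norm, so polarization gives $|u'(\hat\Sigma_l-\Sigma)v|\le\frac29N(u)N(v)$. Consequently
$$|\xi_{l+1}'v|\le\tfrac49N(v_l)N(v)\quad\text{for all }v.\tag{S6}$$
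By Lemma 2 and (11), $\xi_l'v_l\ge\frac89N(v_l)^2$. With (S1) this gives $N(v_1)\le9\omega/(8t)$. With (S6) it gives $N(v_{l+1})\le N(v_l)/2$. Hence
$$N(v_l)\le3\cdot2^{-l}\omega/t.\tag{S7}$$

Since $\hat\Sigma_lv_l=\hat\Sigma_0v_l-\xi_{l+1}$, the discrepancy telescopes:
$$d=\xi-\sum_{l=1}^L\hat\Sigma_lv_l=\sum_{l=1}^L(\xi_l-\hat\Sigma_0v_l)+\xi_{L+1}.$$
By Lemma 2, $h_K(\xi_l-\hat\Sigma_0v_l)\le tN(v_l)$, and these terms sum to at most $3\omega$. On $K$ we have $N\le b+t\le(\sqrt n+1)t$. So (S6), (S7) and $2^L\ge n$ give
$$h_K(\xi_{L+1})\le\frac{4(\sqrt n+1)}{3n}\,\omega\le\omega.$$
Thus $h_K(d)\le4\omega$. Finally, $n/m_l\le8\cdot2^l$ and $v_l'\hat\Sigma_lv_l\le\frac{10}9N(v_l)^2$, so
$$t^2\hat V=t^2\sum_{l=1}^L\frac n{m_l}v_l'\hat\Sigma_lv_l\le80\,\omega^2,\qquad t^2\max_i\|w_i\|_K\le\max_{l\ge1}\frac n{m_l}\,tN(v_l)\le24\,\omega.$$
Adding the three bounds gives $H\le(4+9+24)\omega$. ∎

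### S4.2 Proof of Lemma 5

The argument is a chaining bound with sup-norm covers, as in Srebro et al. (2010). Fix a batch of size $m$ with matrix $\hat\Sigma$, so that $n/(8L)\le m\le n$. Put $g=\Gamma\sqrt{n_r/m}$. Then
$$\gamma_k\le g\sqrt{m/k}\ \ (k\le m),\qquad b\le g\sqrt m,\qquad g\log^2n\le Ct/C_0.\tag{S8}$$

**Covering numbers.** Let $\mathcal F=\{x\mapsto x'v:v\in K\}$. It shatters $x_1,\dots,x_k$ at margin $\gamma$ if, for some numbers $c_i$ and every sign vector $\sigma$, some $v_\sigma\in K$ has $\sigma_i(x_i'v_\sigma-c_i)\ge\gamma$ for all $i$.

In that case $v=(v_\sigma-v_{-\sigma})/2$ lies in $K$ and has $\sigma_ix_i'v\ge\gamma$ for all $i$. The convex set on the left of (6) then has support function at least $\gamma\|\cdot\|_1$, and so $\gamma_k\ge\gamma$.

Let $4g<\varepsilon\le b$, and let $f\ge1$ be the largest number of points shattered at margin $\varepsilon/4$. By (S8), $f<m$ and $f\le16mg^2/\varepsilon^2$.

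We use Theorem 12.8 of Anthony and Bartlett (1999) in the following form. A class with values in $[-b,b]$, and with $1\le f\le m$ at margin $\varepsilon/4$, has on any $m$ points a sup-norm $\varepsilon$-cover of log-cardinality at most $Cf\log^2(2mb/\varepsilon)$. Hence the covering number of $\mathcal F$ on the batch satisfies
$$\log\mathcal N_\infty(\varepsilon)\le Cmg^2\varepsilon^{-2}\log^2n,\qquad4g<\varepsilon\le b.$$
It equals $1$ for $\varepsilon>b$.

**The expected deviation.** Let $T=\{v:N(v)\le t\}\subseteq K$, and define
$$Z=\sup_{v\in T}|v'(\hat\Sigma-\Sigma)v|,\qquad D^2=\sup_{v\in T}v'\hat\Sigma v\le t^2+Z.$$
By homogeneity, it suffices to show that $Z\le t^2/9$.

For $u,v\in T$, the empirical $L_2$ distance between $(x'u)^2$ and $(x'v)^2$ is at most $2D\max_i|X_i'(u-v)|$. Choose one point of $T$ from each ball of an $\varepsilon$-cover that meets $T$. The squares of the chosen scores form a $4D\varepsilon$-cover of the squared class in empirical $L_2$.

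Symmetrization and Dudley's entropy integral, truncated at $\varepsilon=5g$, now give
$$\mathbb EZ\le C\,\mathbb E\Big[D\Big\{g+\frac1{\sqrt m}\int_{5g}^\infty\sqrt{\log\mathcal N_\infty(\varepsilon)}\,d\varepsilon\Big\}\Big]\le Cg\log^2n\,\sqrt{t^2+\mathbb EZ}.$$
The last step uses $b/g\le\sqrt m$. By (S8), $\mathbb EZ\le t^2/50$ if $C_0$ is large.

**Concentration.** The functions $(x'v)^2$, $v\in T$, are bounded by $b^2$ and have variance at most $b^2t^2$. By Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5), with probability at least $1-e^{-z}$,
$$Z\le2\,\mathbb EZ+C\big(bt\sqrt{z/m}+b^2z/m\big).$$
Take $z=2\log n$. By (S8), the right side is at most $t^2/9$ if $C_0$ is large. A union bound over the $L+1\le n$ batches completes the proof. ∎

## S5 Proofs of Theorem 3.1(b), (c) and Theorem 3.2(b)

The upper bounds on $\Lambda$ follow from the parts (a), because $\omega_P(t)\le(t/t_o)\,\omega_P(t_o)$ for $t\ge t_o$.

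The oracle can simulate a panel, so the proof of Proposition 2.1 gives $\Lambda\ge1/8$. Its two pairs have linear regression functions. For the target $\beta_1$ and $P$ uniform on $\{-1,1\}^p$, they can be taken to have at most one nonzero coefficient.

It remains to bound $\Lambda$ below by each of the other terms separately. In this section $n=n_r$. In each construction the distribution of the product $Xy$ is the same under all hypotheses. Hence so is that of $\hat\rho$, for every $n_o$, and only the panel needs to be compared.

### S5.1 The $\ell_1$ ball

Let $k<p$ be odd, $0<\pi\le1$ and $\tau=B/\sqrt k$. For $A\subseteq\{2,\dots,p\}$ of size $k$, let $M_A(x)=\operatorname{sign}\sum_{j\in A}x_j$. In this subsection subscripts on $x$ and $X$ denote coordinates. Define $Q_A$ as a mixture of three components:

1. With probability $1-\pi$, $(X,y)=(0,0)$.
2. With probability $\pi/2$, $X$ is uniform on $\{-1,1\}^p$, and $y\in\{-1,1\}$ has conditional mean $\tau X_1$.
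3. With probability $\pi/2$, $y=0$, the coordinates $X_2,\dots,X_p$ are independent uniform signs, and $X_1=M_A(X)$.

Define $Q_0$ in the same way, but with $X$ uniform in the third component. The distribution of $Xy$ is common to all these laws, and $\mathbb E(Xy)=\pi\tau\mathbf e_1/2$.

**The coefficients.** Under $Q_0$, $\Sigma=\pi I$ and $\beta=\tau\mathbf e_1/2$. For $\xi=\mathbf e_1$ this gives $\omega_P(t_o)\le t_o/\sqrt\pi$. Under $Q_A$,
$$\Sigma=\pi(I+\mathbf e_1g'+g\mathbf e_1'),\qquad g=\frac{\mu}{2\sqrt k}\mathbf 1_A,\qquad\beta=\frac{\tau(\mathbf e_1-g)}{2(1-\|g\|_2^2)}.$$
Here $\mu\sqrt k$ is the expected absolute value of a sum of $k$ independent signs. Hölder's inequality gives $1/3\le\mu^2\le1$, so $1/12\le\|g\|_2^2\le1/4$. It follows that
$$\|\beta\|_1\le\tfrac23\tau(1+\sqrt k/2)\le B,$$
so the pair is admissible. Moreover, $\beta_1$ does not depend on $A$, and it exceeds its value under $Q_0$ by at least $\tau/22$.

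The likelihood ratio of $X$ under $Q_A$ to $X$ under $Q_0$ is $1+x_1M_A(x)/2$ on the cube, and $1$ at the origin. For $A=\{j\}$ we obtain, on the cube,
$$\mathbb E(y\mid X=x)=\frac{\tau x_1}{2+x_1x_j}=\frac{2\tau}3\Big(x_1-\frac{x_j}2\Big).$$
So for $k=1$ the regression is linear, with two nonzero coefficients.

**Hiding the set $A$.** Take $k$ disjoint blocks of size $m=\lfloor(p-1)/k\rfloor$ in $\{2,\dots,p\}$, and let $A$ contain one uniformly chosen index from each. Let $\mathbb P_1$ be the resulting mixture, and $\mathbb P_0$ the law of the data under $Q_0$.

The Walsh coefficient of $M_A$ at a subset of $A$ depends only on the size $i$ of the subset. Call it $c_i$; then $c_0=0$ and $\sum_i\binom kic_i^2=1$. If $|A\cap\tilde A|=r$, then under the uniform distribution
$$0\le\mathbb E(M_AM_{\tilde A})=\sum_{i\ge1}\binom ric_i^2\le\frac rk.$$
For independent draws of $A$ and $\tilde A$, the overlap $r$ is binomial with parameters $k$ and $1/m$. Therefore
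$$1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\mathbb E\Big(1+\frac{\pi r}{4k}\Big)^n\le\exp\Big\{\frac km\big(e^{n\pi/(4k)}-1\big)\Big\}.\tag{S9}$$
If the exponent is at most $1/2$, then $\chi^2\le1$ and $\mathrm{TV}\le1/2$.

**Part (b).** Take $k=1$ and $\pi=(\log p)/n$. The exponent in (S9) is $(p^{1/4}-1)/(p-1)\le1/4$. By Lemma 1, the expected length under $Q_0$ is at least $B/55$. Hence $\Lambda\ge cB\sqrt{\log p/n}\,/t_o$.

Next take $k=1$ and $\pi=\log(1/\alpha)/n$, and let $\mathbb P_1$ correspond to the fixed set $A=\{2\}$. Then
$$\int d\mathbb P_0^2/d\mathbb P_1=(1+\pi/3)^n\le\alpha^{-1/2}.$$
Lemma 1 gives $\Lambda\ge cB\sqrt{\log(1/\alpha)/n}\,/t_o$. Since $a\asymp\log(1/\alpha)$, these bounds prove (5).

**Part (c).** Take $\pi=1$, and let $k$ be the smallest odd integer with $k\ge n/\log p$. Then $k\le3n/\log p\le n/4$ and $m\ge p/(2k)$. The exponent in (S9) is at most $2k^2p^{-3/4}\le1/8$, because $n^2\le p^{2/3}$. By Lemma 1, the expected length under $Q_0$ is at least $\tau/55\ge cB\sqrt{\log p/n}$. ∎

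### S5.2 A general set $K$

In both constructions below, $y\in\{0,1\}$ and $\mathbb E(y\mid X)=X'\beta$.

**The term $b\sqrt{n_o/n_r}$.** Choose $x\in\mathcal X$ and $v\in K$ with $x'v=b$. Set $\xi=x$ and $\pi=\log(1/\alpha)/(4n)\le1/4$. Let $X\in\{0,x\}$. Under $\mathbb P_0$, $X=x$ has probability $\pi$ and $\beta=v$. Under $\mathbb P_1$, it has probability $2\pi$ and $\beta=v/2$.

In both cases $Xy=x$ with probability $\pi b$, and $Xy=0$ otherwise. Also,
$$\int\frac{d\mathbb P_0^2}{d\mathbb P_1}=\Big\{1+\frac\pi{2(1-2\pi)}\Big\}^n\le\alpha^{-1/2}.$$
Under $\mathbb P_0$, Lemma 1 gives expected length at least $0.2b$, while $\omega_P(t_o)\le t_o/\sqrt\pi$. Thus $\Lambda\ge cb\sqrt{n_o/n}$.

**The term $\Gamma/(t_o\log n_r)$.** Let $k\le n$ attain $\Gamma$, let $\gamma=\gamma_k$, and take $x_1,\dots,x_k$ as in (6). These vectors are linearly independent, because $\gamma>0$. Set
$$\xi=\sum_ix_i,\qquad D=\lceil\log_2n\rceil+4,\qquad\varepsilon=(400D)^{-2}.$$

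By Chebyshev's formula (Timan, 1963, §2.11), the error of best uniform approximation of $\varepsilon/u$ on $[\varepsilon,1]$ by polynomials of degree $D$ is
$$\frac{1-\varepsilon}2\Big(\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\Big)^D\ge\frac{0.99}2.$$
By the Hahn–Banach theorem, there are probability measures $\nu_0,\nu_1$ on $[\varepsilon,1]$ with the same first $D$ moments and with $\int(\varepsilon/u)\,d(\nu_1-\nu_0)\ge0.99$. Since $0<\varepsilon/u\le1$, the mean of $\varepsilon/u$ is at most $0.01$ under $\nu_0$ and at least $0.99$ under $\nu_1$.

Given $U\in[\varepsilon,1]^k$, let $X=x_i$ with probability $U_i/n$, and $X=0$ otherwise. By (6), we can choose $\beta\in K$ with $x_i'\beta=\gamma\varepsilon/U_i$ for all $i$. Then $Xy=x_i$ with probability $\gamma\varepsilon/n$, whatever $U$ is. By Cauchy–Schwarz,
$$\omega_P(t_o)\le t_o\Big(\sum_in/U_i\Big)^{1/2}\le400D\,t_o\sqrt{kn}.\tag{S10}$$

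For $j=0,1$, let $\mathbb P_j$ be the law of the data when the $U_i$ are i.i.d. from $\nu_j$. The target is $\theta=\gamma\sum_i\varepsilon/U_i$. By Markov's inequality, it exceeds $\gamma k/4$ with probability at most $0.04$ under $\nu_0$. It is below $3\gamma k/4$ with probability at most $0.04$ under $\nu_1$.

To compare the panels, generate each individual in two steps. Draw a label uniformly from $\{1,\dots,n\}$. If the label is $i\le k$, output $x_i$ with probability $U_i$; in all other cases output $0$.

Given the labels, the probability of any panel is a product of polynomials in the separate $U_i$. The degree in $U_i$ is the number of occurrences of label $i$. So the two mixtures agree conditionally on the labels, unless some label occurs more than $D$ times. Therefore
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le n\binom n{D+1}n^{-D-1}\le\frac n{(D+1)!}\le0.01.$$

A valid interval meets $[3\gamma k/4,\infty)$ with $\mathbb P_1$-probability at least $0.91$, and hence with $\mathbb P_0$-probability at least $0.9$. It meets $(-\infty,\gamma k/4]$ with $\mathbb P_0$-probability at least $0.91$. Its expected length under $\mathbb P_0$, and thus for some $U$, is at least $0.4\gamma k$. Dividing by (S10),
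$$\Lambda\ge\frac{\gamma\sqrt{k/n}}{1000D\,t_o}\ge\frac{c\,\Gamma}{t_o\log n_r}.\qquad∎$$
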